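# The cost of locally constant coefficients in varying-coefficient partially linear models

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G08, 62C20

**Keywords:** Parametric component; Pointwise sparsity; Minimax lower bound; Sorted $L_1$ penalty; Varying-coefficient partially linear model

## Abstract

We study a varying coefficient model with $p$ covariates in which, at each value of the index, at most $q$ coefficients are nonzero and at most $r$ have a nonzero derivative. Both sets may change with the index. We determine the minimax integrated squared error, up to constants, for all $n$ and $1\le r\le q\le p$. We assume Hölder smoothness $\alpha>1$, a coefficient vector of bounded Euclidean norm, a nondegenerate sub-Gaussian design and Gaussian errors. For a scalar index and $\alpha=2$ the rate is $\min\{1,\ q\ell/n+q^{1/5}(r\ell/n)^{4/5}\}$, where $\ell=\log(ep/q)$. Thus locally constant coefficients inflate the usual nonparametric term $rn^{-4/5}$ by a factor $(q/r)^{1/5}$. This factor remains when both sets are revealed at every index value, but it disappears when the index has dimension two or more. A convex estimator attains the rates without knowing $q$ or $r$.

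## 1. Introduction

Varying-coefficient partially linear models are attractive because only a few of their coefficients have to be estimated at a nonparametric rate. Let $Y$ be a response, $X\in\mathbb R^p$ a covariate vector and $U\in[0,1]^d$ an index. The varying coefficient model [9] is

$$Y=X^\top\beta(U)+\varepsilon. \tag{1}$$

It is partially linear when, among its $q$ nonzero coefficients, only $r$ depend on the index [8]. We call this structure *uniform*, because the same two sets of coefficients serve for all index values.

Uniform structure is well understood for a scalar index. Wang and Xia [18] selected nonzero coefficients by kernel smoothing with a group penalty, and Lee and Mammen [13] treated large $p$. Lu et al. [15] recently separated zero, constant and varying effects in longitudinal data. Klopp and Pensky [10] developed a non-asymptotic minimax theory. For coefficients of common smoothness $\alpha$, their rate is $q/n+rn^{-2\alpha/(2\alpha+1)}$ up to logarithmic factors. A constant coefficient therefore costs about $1/n$.

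Wang and Kulasekera [17] detect this structure with the ULASSO, a local linear fit with weighted $L_1$ penalties on both $\beta(u)$ and $\beta'(u)$. They prove oracle properties under uniform structure and suggest refitting the detected model to estimate the constants efficiently. Their penalty acts separately at each $u$, so the fitted zeros can move with $u$. Indeed, one of their simulated coefficients and one of their fitted coefficients vanish on only part of the index range. It is natural to ask whether the benefit of detecting and refitting extends to *pointwise* structure, where $\beta(u)$ has at most $q$ nonzero entries and $\beta'(u)$ has at most $r$, in positions that depend on $u$.

Moving zeros of $\beta(u)$ itself have been studied. Kong et al. [11] selected the regions on which coefficients vanish. Chen and He [5] and Bodelet et al. [3] developed high-dimensional inference under a bound on the number of coefficients active at each time, and Zhou et al. [19] used a similar condition for graphs. To our knowledge, no minimax rate is available when the number of nonzero derivatives is bounded separately.

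We show that the answer depends on the dimension of the index. Under the conditions of Section 2.2, and apart from logarithms, the nonparametric part of the minimax risk is

$$q^{\frac1{2\alpha+1}}\,r^{\frac{2\alpha}{2\alpha+1}}\,n^{-\frac{2\alpha}{2\alpha+1}}\quad(d=1),\qquad\qquad r\,n^{-\frac{2\alpha}{2\alpha+d}}\quad(d\ge2).$$

Our theorems also give the exact logarithmic factors. The loss at $d=1$ persists under perfect detection of the structure. It can even change the exponent of $n$. Suppose $\alpha=2$, all coefficients start at zero, only one moves at a time, and $p\ge n^{1/4}$ is polynomial in $n$. Then the rate is $n^{-3/4}$ up to a logarithm, in place of $n^{-4/5}$.

The main ingredients are a construction in which coefficients take turns to move, and an approximation bound for smooth functions whose gradient vanishes outside an arbitrary small set. The other tools are borrowed. We use the sorted $L_1$ penalty of Bogdan et al. [4] with ideas from its analysis by Bellec et al. [2], piecewise polynomial wavelets [1], and level-by-level risk calculations in the manner of Donoho and Johnstone [7].

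Section 2 defines the estimator and states the results. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

Let $(Y_i,U_i,X_i)$, $i=1,\dots,n$, be a random sample from (1). We write $\|\cdot\|$ for the Euclidean norm, $\|b\|_2^2=\int\|b(u)\|^2du$, and $|E|$ for the Lebesgue measure of a set $E$.

Fix $\alpha>1$ and $L,B>0$, and put $m_\alpha=\lceil\alpha\rceil-1$. Let $\mathcal H$ be the class of $m_\alpha$ times continuously differentiable functions on $[0,1]^d$ whose partial derivatives of orders $1,\dots,m_\alpha$ are bounded by $L$, and whose derivatives of order $m_\alpha$ are Hölder with exponent $\alpha-m_\alpha$ and constant $L$. The setting of [17] corresponds to $d=1$ and $\alpha=2$.

For integers $1\le r\le q\le p$, the pointwise class $\mathcal P(q,r)$ consists of all $\beta\in\mathcal H^p$ such that, for every $u$,

$$\|\beta(u)\|\le B,\qquad \#\{j:\beta_j(u)\ne0\}\le q,\qquad \#\{j:\nabla\beta_j(u)\ne0\}\le r. \tag{2}$$

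The uniform class $\mathcal U(q,r)$ is the subclass with at most $q$ nonzero and at most $r$ nonconstant component functions.

### 2.1. A multiscale sorted $L_1$ estimator

Choose a degree $m\ge m_\alpha$. Let $V_\nu$ be the space of functions that are polynomials of degree at most $m$ on each dyadic cube of side $2^{-\nu}$, and let $\Pi_\nu$ be the $L_2$ projection onto $V_\nu$. Let $\Psi_0$ be an orthonormal basis of $V_0$. For $\nu\ge1$, let $\Psi_\nu$ be the orthonormal basis of $V_\nu\ominus V_{\nu-1}$ obtained by rescaling a fixed orthonormal basis of $V_1\ominus V_0$ to each dyadic cube of side $2^{1-\nu}$. Its size $M_\nu$ is of order $2^{\nu d}$.

At level $\nu$, a vector function $b$ has $p_\nu=pM_\nu$ coefficients $\int b_j\psi$, where $j\le p$ and $\psi\in\Psi_\nu$. Denote their ordered absolute values by $\theta^*_{\nu,1}(b)\ge\theta^*_{\nu,2}(b)\ge\cdots$. With $J=\lfloor(\log_2n)/(d+2)\rfloor$, define

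$$\operatorname{pen}(b)=\sum_{\nu=0}^J\sum_{k=1}^{p_\nu}\lambda_{\nu,k}\theta^*_{\nu,k}(b),\qquad \lambda_{\nu,k}=\lambda\sqrt{\frac{\log(ep_\nu/k)}{n}}.$$

Put $\omega^2=\sup_u\sum_{\psi\in\Psi_0}\psi(u)^2$. Let $\mathcal S$ be the set of $b\in V_J^p$ with $\int_Q\|b\|^2\le\omega^2B^2|Q|$ for every dyadic cube $Q$ of side $2^{-J}$. Our estimator is any measurable solution of

$$\hat\beta\in\operatorname*{argmin}_{b\in\mathcal S}\Big[\frac1n\sum_{i=1}^n\{Y_i-X_i^\top b(U_i)\}^2+\operatorname{pen}(b)\Big]. \tag{3}$$

### 2.2. Technical assumptions and theoretical properties

We assume the following conditions for some constant $K\ge1$.

**C1.** The density of $U$ lies between $K^{-1}$ and $K$.

**C2.** The smallest eigenvalue of $E(XX^\top\mid U)$ is at least $K^{-1}$.

**C3.** $E(\varepsilon\mid U,X)=0$, $E\{\exp(\varepsilon^2/K^2)\mid U\}\le2$, and $E[\exp\{(v^\top X)^2/K^2\}\mid U,\varepsilon]\le2$ for every unit vector $v$.

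For lower bounds we add a fourth condition.

**C4.** $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, independently of $(U,X)$.

The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\alpha,L,B,K,d,m,\lambda$ and $\sigma$. For a class $\mathcal F$, write

$$R_n(\mathcal F)=\inf_{\tilde\beta}\sup_{\beta\in\mathcal F}E\|\tilde\beta-\beta\|_2^2,$$

where the estimator $\tilde\beta$ may use the law of $(U,X,\varepsilon)$. Put $\ell(s)=\log(ep/s)$ and

$$\rho_d=\frac{q\ell(q)}n+\begin{cases}q^{1/(2\alpha+1)}\{r\ell(q)/n\}^{2\alpha/(2\alpha+1)},&d=1,\\[2pt] r\{\ell(r)/n\}^{2\alpha/(2\alpha+d)},&d\ge2.\end{cases} \tag{4}$$

We begin with the lower bound.

**Theorem 1** (Lower bound). *Suppose (C1)–(C4) hold. For all $n\ge1$ and $1\le r\le q\le p$:*

*(a) $R_n(\mathcal P(q,r))\ge c\min(1,\rho_d)$.*

*(b) With $\ell(\cdot)$ replaced by $1$, the same bound holds on a subclass whose members all share the same sets $\{u:\beta_j(u)\ne0\}$ and $\{u:\nabla\beta_j(u)\ne0\}$, $j=1,\dots,p$.*

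Part (b) applies to an oracle that is told the structure at every index value. The next theorem shows that part (a) is sharp.

**Theorem 2** (Upper bound). *Suppose (C1)–(C3) hold. There is $\lambda_0=\lambda_0(K,B,d,m)$ such that, for $\lambda\ge\lambda_0$, all $n\ge1$ and all $1\le r\le q\le p$, the estimator (3) satisfies:*

*(a) $\displaystyle\sup_{\beta\in\mathcal P(q,r)}E\|\hat\beta-\beta\|_2^2\le C\min(1,\rho_d)$.*

*(b) $\displaystyle\sup_{\beta\in\mathcal U(q,r)}E\|\hat\beta-\beta\|_2^2\le C\big[q\ell(q)/n+r\{\ell(r)/n\}^{2\alpha/(2\alpha+d)}\big]$ for every $d\ge1$.*

*In particular, $R_n(\mathcal P(q,r))\asymp\min(1,\rho_d)$ under (C1)–(C4).*

**Remark 1.** The proof of Theorem 1 also gives
$$R_n(\mathcal U(q,r))\ge c\min\{1,\ q\ell(q)/n+rn^{-2\alpha/(2\alpha+d)}\}.$$
Hence for $d\ge2$, pointwise structure is harder than uniform structure by at most a logarithmic factor. For $d=1$ the gap can be a power of $n$, as Section 3.1 shows.

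When $q$ is large, the first term of (4) hides the second. We can remove the first term by fixing the starting value. For $d=1$, let $\mathcal P_0(r)=\{\beta\in\mathcal P(p,r):\beta(0)=0\}$. This class places no restriction on the number of nonzero coefficients.

**Theorem 3** (Known starting value). *Suppose $d=1$ and (C1)–(C4) hold. Put $\ell_*=\ell(rn^{1/(2\alpha)})$. For all $n\ge1$ and $1\le r\le p$,*

$$R_n(\mathcal P_0(r))\asymp\begin{cases}\min\{1,\ p^{1/(2\alpha+1)}(r/n)^{2\alpha/(2\alpha+1)}\},&p\le rn^{1/(2\alpha)},\\[2pt] \min\{1,\ r(\ell_*/n)^{1-1/(2\alpha)}\},&p\ge rn^{1/(2\alpha)}.\end{cases}$$

*The estimator (3) with $\lambda\ge\lambda_0$ attains both rates.*

The dichotomy is also visible with one covariate. For $p=1$ and $0<a\le1$, let $\mathcal G(a)$ consist of all $\beta\in\mathcal H$ with $\sup_u|\beta(u)|\le B$ and $|\{\nabla\beta\ne0\}|\le a$.

**Theorem 4** (One coefficient). *Suppose $p=1$ and (C1)–(C4) hold. For each $a\in(0,1]$ and all $n$ beyond a threshold that may depend on $a$,*

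$$R_n(\mathcal G(a))\asymp\begin{cases}(a/n)^{2\alpha/(2\alpha+1)},&d=1,\\[2pt] a\{\log(e/a)/n\}^{2\alpha/(2\alpha+d)},&d\ge2,\end{cases}$$

*with constants free of $a$. The estimator (3) with $\lambda\ge\lambda_0$ attains these rates.*

### 2.3. Implementation and tuning

The penalty is a norm on $V_J^p$, and $\mathcal S$ is defined by $2^{Jd}$ convex quadratic constraints. Thus (3) is a convex program in at most $Cpn^{d/(d+2)}$ variables. Tuning requires upper bounds for $K$, $B$ and $\alpha$. It does not involve $q$, $r$, $L$ or the exact value of $\alpha$. The sets on which the coefficients vary are never estimated.

## 3. Examples

### 3.1. Coefficients that take turns

Let $d=1$, $\alpha=2$, $r=1$ and $p=q$. Divide $[0,1]$ into slots of length $\tau$. During the first $q$ slots the coefficients move, one after another, from zero to a height of order $\pm\tau^2$. During the next $q$ slots they return to zero in the same order, and then the cycle repeats with new signs.

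Each coefficient holds its height for a time of order $q\tau$. Its sign cannot be determined reliably when $nq\tau^5$ is a small constant. The resulting loss is of order $q\tau^4\asymp q^{1/5}n^{-4/5}$. For $q\asymp n^{1/5}$, Theorems 1 and 2 give

$$R_n(\mathcal P(q,1))\asymp n^{-19/25},\qquad R_n(\mathcal U(q,1))\le C(\log n/n)^{4/5}.$$

The construction works because a plateau on the line has only two edges, however long it is. In higher dimensions the rim of a plateau grows with the plateau, and the gradient is nonzero along that rim.

### 3.2. Comparison with local linear smoothing

Keep $d=1$, $\alpha=2$ and $p=q$, with $q$ fixed. Take a uniform index, identity covariance and $r$ coefficients with curvature of order one. The leading squared bias and variance in [17, Theorem 2] then add up to order $rh^4+q/(nh)$, where $h$ is the bandwidth. Minimizing over $h$ gives the first row below.

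| Setting | Order of the multiplier of $n^{-4/5}$ |
|---|---|
| ULASSO, leading terms at the best bandwidth | $q^{4/5}r^{1/5}$ |
| Minimax risk, pointwise structure | $q^{1/5}r^{4/5}$ |
| Minimax risk, uniform structure | $r$, up to a logarithm of $eq/r$ |

Under uniform structure, pooling observations for the constant coefficients leads from the first row to the third. Under pointwise structure, the estimator (3) reaches the second row and no procedure does better.

## 4. Conclusion

Under (C1)–(C4) and a bound on $\|\beta(u)\|$, we have found the minimax rate when sparsity of the coefficients and of their derivatives holds only pointwise. With a scalar index, locally constant coefficients enter the nonparametric part of the risk, even after perfect detection. With a multivariate index they enter only the parametric part.

The results concern integrated squared error and leave the exact constants open. The upper bounds use stronger tail conditions than [17] in exchange for allowing arbitrary $p$. We make no claim about derivative estimation or selection consistency for the estimator (3).

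## Appendix

The first lemma combines the standard arguments of Assouad and Fano; see [16]. By the support of a vector function $\phi$ we mean $\{(j,u):\phi_j(u)\ne0\}$.

**Lemma 1.** *Suppose (C1)–(C4) hold. Consider $R$ blocks, each consisting of $G$ vector functions of $L_2$ norm $\delta$, where all $RG$ supports are disjoint. Let $\mathcal F$ be the set of sums formed by taking one function from each block with an arbitrary sign. If $n\delta^2\le 2\sigma^2\log(2G)/(3K^3)$, then $R_n(\mathcal F)\ge R\delta^2/20$.*

**Proof.** Make the choices independent and uniform. Fix one block and condition on the choices in the others. The $2G$ candidates are at squared distance at least $2\delta^2$ from each other. Given an estimator, select the candidate nearest to it on the union of the supports in this block. A wrong selection forces a loss of at least $\delta^2/2$ on that union.

Let $\pi$ be the probability of a correct selection, and let $P_0$ be the law of the data with this block omitted. By (C1), (C3) and (C4), each candidate law has Kullback–Leibler divergence at most $nK^3\delta^2/(2\sigma^2)\le\frac13\log(2G)$ from $P_0$. If the data came from $P_0$, independently of the choice, the selection would be correct with probability $1/(2G)$. The data processing inequality therefore gives

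$$\pi\log(2G)+\pi\log\pi+(1-\pi)\log(1-\pi)\le\tfrac13\log(2G).$$

If $\pi\ge0.9$, the left side is at least $0.9\log(2G)-\frac12\log2\ge0.4\log(2G)$, a contradiction. So the block contributes at least $\delta^2/20$ to the Bayes risk. Summing over blocks proves the lemma. □

**Proof of Theorem 1.** We use three families. In each, we fix $k$ disjoint groups of $G$ coordinates. A block consists of the functions $e_j\varphi$, where $e_j$ runs through the coordinate vectors of one group and $\varphi$ is a scalar function of height $A$.

For (a) we take $G=\lfloor p/k\rfloor$. Then $2G\ge\max(2,p/k)$, so $\log(2G)\ge\ell(k)/3$. For (b) we take $G=1$. Then only signs vary, and all members of the family share the sets named in (b).

A smooth function whose derivatives of orders $i\le m_\alpha+1$ are bounded by $CA\tau^{-i}$, with $\tau\le1$, belongs to $\mathcal H$ when $A\le c\tau^\alpha$. This gives the smoothness constraints on $A$ below.

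*Constants.* Take $k=q$ and one block per group, with $\varphi\equiv A$ and $A^2=c\min\{\log(2G)/n,1/q\}$. This family lies in $\mathcal U(q,r)$, and Lemma 1 gives the lower bound

$$c\min\{1,\ q\log(2G)/n\}. \tag{5}$$

*Bumps.* Take $k=r$ and divide $[0,1]^d$ into $N^d$ equal cubes. For each group and each cube, form a block from a rescaled copy of a fixed smooth bump supported inside the cube. Then $\delta^2\asymp A^2N^{-d}$. With

$$A^2=c\min\{N^{-2\alpha},\ N^d\log(2G)/n,\ 1/r\},$$

the family lies in $\mathcal P(q,r)$, and in $\mathcal U(q,r)$ if $G=1$. Lemma 1 gives the bound $crA^2$. For $N=\lceil\{n/\log(2G)\}^{1/(2\alpha+d)}\rceil$, this is at least

$$c\min\big[1,\ r\{\log(2G)/n\}^{2\alpha/(2\alpha+d)}\big].$$

Together with (5), this proves the theorem for $d\ge2$ and the bound in Remark 1.

*Relays.* Let $d=1$. Fix integers $w,N\ge1$ with $k=rw\le q$. Give each group a label $i\in\{0,\dots,w-1\}$, using every label $r$ times. Divide $[0,1]$ into $N$ periods, each made of $2w$ slots of length $\tau=1/(2Nw)$.

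Let $\zeta$ be a smooth nondecreasing function with $\zeta=0$ on $(-\infty,0]$, $\zeta(1/2)=1/2$ and $\zeta=1$ on $[1,\infty)$. For each group with label $i$ and each period $t=0,\dots,N-1$, form a block from

$$\varphi_{i,t}(u)=A\Big\{\zeta\Big(\frac{u-t/N}{\tau}-i\Big)-\zeta\Big(\frac{u-t/N}{\tau}-w-i\Big)\Big\}. \tag{6}$$

This function vanishes outside the interior of period $t$. Its derivative vanishes outside the interiors of slots $i$ and $w+i$ of that period. Hence at each $u$ at most $k$ coefficients and at most $r$ derivatives are nonzero. Also $\beta(0)=0$.

The functions (6) are translates of one another, and each is at least $A/2$ on an interval of length $1/(2N)$. Thus $A^2/(8N)\le\delta^2\le A^2/N$. We may take $A^2=c\min\{(Nw)^{-2\alpha},N\log(2G)/n,1/k\}$. There are $kN$ blocks, so Lemma 1 gives the bound

$$c\,k\min\{(Nw)^{-2\alpha},\ N\log(2G)/n,\ 1/k\}. \tag{7}$$

Now take $w=\lfloor q/r\rfloor$, so that $q/2<k\le q$. Write $\ell=\ell(q)$ in case (a) and $\ell=1$ in case (b), and put

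$$N_*=\{(r/q)^{2\alpha}n/\ell\}^{1/(2\alpha+1)}. \tag{8}$$

The rate to be proved is $\min\{1,q\ell(1+N_*)/n\}$. If $N_*<1$, it follows from (5). If $N_*\ge1$, it follows from (7) with $N=\lfloor N_*\rfloor$, because $(Nw)^{-2\alpha}\ge N_*\ell/n$. □

For the upper bounds, define

$$\gamma=\begin{cases}1+(\alpha-1)/d,&d\ne2,\\ \min(\alpha,\,1+\alpha/2),&d=2.\end{cases}$$

Then $\gamma>1$, and

$$d\gamma>\alpha+d/2\quad\text{if and only if}\quad d\ge2. \tag{9}$$

This inequality is the source of the dichotomy. Bounding wavelet coefficients through the Poincaré inequality is familiar from the study of bounded variation, where the plane is also a borderline case [6]. Here that argument gives only equality in (9) when $d=2$, so the plane is treated separately.

**Lemma 2.** *Let $g\in\mathcal H$ and let $Q\subset[0,1]^d$ be a closed dyadic cube of side $D$. Put*

$$x=|Q\cap\{\nabla g\ne0\}|/|Q|,\qquad y=|Q\cap\{g\ne0\}|/|Q|.$$

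*There is a polynomial $\pi$ of degree at most $m_\alpha$ such that*

$$\sup_Q|g-\pi|\le CD^\alpha,\qquad \frac1{|Q|}\int_Q|g-\pi|\le CD^\alpha\times\begin{cases}x^\alpha y,&d=1,\\ x^\gamma,&d\ge2.\end{cases}$$

*One may take $\pi=0$ if $y\le1/2$. One may also take $\pi=0$ if $d=1$, $x<1$ and $g$ has a zero in $Q$.*

**Proof.** We use only the Hölder condition on the derivatives of order $m_\alpha$. After rescaling the argument and dividing $g$ by $D^\alpha$, we may therefore assume $Q=[0,1]^d$.

The gradient of a $C^1$ function vanishes at every interior density point of its zero set, and hence almost everywhere on that set. (A related observation is used in [5,19].) In particular $x\le y$. If $x=1$, a Taylor polynomial proves the lemma. If $x=0$, then $g$ is constant. Assume from now on that $0<x<1$.

Applying the same fact repeatedly, we find a set $Z$ of measure $1-x$ on which all derivatives of $g$ of orders $1,\dots,m_\alpha$ vanish. Every subcube of volume greater than $x$ meets $Z$. So every point of $Q$ is within distance $Cx^{1/d}$ of $Z$, and Taylor's formula gives

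$$\sup_Q\|\nabla g\|\le Cx^{(\alpha-1)/d},\qquad \int_Q\|\nabla g\|\le Cx^{1+(\alpha-1)/d}. \tag{10}$$

*Case $d=1$.* By (10), the oscillation of $g$ is at most $Cx^\alpha$. If $g$ has a zero, then $|g|\le Cx^\alpha1\{g\ne0\}$ and we take $\pi=0$. Otherwise $y=1$ and we take $\pi=g(0)$.

For $d\ge2$, let $\pi$ be a median of $g$, chosen to be $0$ when $y\le1/2$. The supremum bound follows from (10). A median minimizes $\int|g-z|$ over constants $z$, so it suffices to find one $z$ with $\int|g-z|\le Cx^\gamma$.

*Case $d\ge3$.* Take $z=\int g$, and combine (10) with the Poincaré inequality $\int|g-z|\le C\int\|\nabla g\|$.

*Case $d=2$.* Let $a(v)$ and $b(u)$ be the lengths of the sections of $\{\nabla g\ne0\}$ along the horizontal line at height $v$ and the vertical line at $u$. Both functions integrate to $x$.

The oscillation of $g$ along the horizontal line is at most $Ca(v)^\alpha$. This follows from the one-dimensional case if $a(v)<1$, and from (10) if $a(v)=1$. The analogous bound holds on vertical lines.

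Choose $u_0,v_0$ with $b(u_0)\le x$ and $a(v_0)\le x$, and put $z=g(u_0,v_0)$. We can travel from $(u,v)$ to $(u_0,v_0)$ through either $(u_0,v)$ or $(u,v_0)$. Taking the better route gives

$$|g(u,v)-z|\le C\big[\min\{a(v),b(u)\}^\alpha+x^\alpha\big]\le C\{a(v)b(u)+x^2\}^{\alpha/2}. \tag{11}$$

If $\alpha\le2$, Jensen's inequality yields $\int|g-z|\le Cx^\alpha$.

Suppose $\alpha>2$. The set $\{a>2\sqrt x\}$ has length at most $\sqrt x/2$. So every $v$ is within $\sqrt x$ of some $v'$ with $a(v')\le2\sqrt x$. Use (10) between $(u,v)$ and $(u,v')$, and the first inequality of (11) at $(u,v')$. This gives $\sup|g-z|\le Cx^{\alpha/2}$. By (11) again,

$$|g-z|=|g-z|^{1-2/\alpha}\,|g-z|^{2/\alpha}\le Cx^{\alpha/2-1}\{a(v)b(u)+x^2\}.$$

The right side integrates to at most $Cx^{1+\alpha/2}$. □

The next lemma needs only an averaged form of (2).

**Lemma 3.** *Let $\beta\in\mathcal H^p$ satisfy $\sup_u\|\beta(u)\|\le B$ and, for real numbers $0<r\le q\le p$,*

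$$\sum_j|\{\beta_j\ne0\}|\le q,\qquad\sum_j|\{\nabla\beta_j\ne0\}|\le r. \tag{12}$$

*Then $\|\beta-\Pi_\nu\beta\|_2^2\le Cr2^{-2\nu\alpha}$ for all $\nu\ge0$. Moreover,*

$$\theta^*_{\nu,k}(\beta)\le C2^{-\nu(\alpha+d/2)}(r2^{\nu d}/k)^\gamma, \tag{13}$$

*and, when $d=1$,*

$$\theta^*_{\nu,k}(\beta)\le C2^{\nu/2}r^\alpha q\,k^{-\alpha-1}. \tag{14}$$

*These two bounds hold for all $k$ when $\nu\ge1$, and for $k>4qM_0$ when $\nu=0$. If $d=1$ and $\beta(0)=0$, then (13) holds for all $k$ at $\nu=0$ as well.*

**Proof.** Let $x_{j,Q}$ and $y_{j,Q}$ be the proportions in Lemma 2 for $g=\beta_j$. Multiplying the two bounds of that lemma gives $\int_Q(\beta_j-\pi)^2\le CD^{2\alpha}x_{j,Q}|Q|$. Summing over $j$ and over the cubes of side $2^{-\nu}$ proves the first claim.

For $\nu\ge1$, each $\psi\in\Psi_\nu$ is supported on a cube $Q=Q(\psi)$, is bounded by $C|Q|^{-1/2}$, and is orthogonal to polynomials of degree at most $m$. Hence

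$$\Big|\int\beta_j\psi\Big|\le C2^{-\nu(\alpha+d/2)}x_{j,Q}^\gamma,$$

with an extra factor $y_{j,Q}$ when $d=1$. By (12), $\sum_{j,\psi}x_{j,Q}\le rM_\nu$. So the $k$th largest of these proportions is at most $rM_\nu/k$, which proves (13). For $d=1$, Hölder's inequality gives

$$\sum_{j,\psi}(x_{j,Q}^\alpha y_{j,Q})^{1/(\alpha+1)}\le M_\nu(r^\alpha q)^{1/(\alpha+1)},$$

and (14) follows in the same way.

At level zero, $Q=[0,1]^d$. The same coefficient bounds hold whenever $y_{j,Q}\le1/2$, since we may then take $\pi=0$. This leaves at most $2qM_0$ exceptional coefficients. For $k>4qM_0$ we have $k-2qM_0\ge k/2$, so (13) and (14) hold with a larger constant.

Finally, let $d=1$ and $\beta(0)=0$. Then $\int|\beta_j|\le Cx_{j,Q}^\alpha$ for every $j$, by Lemma 2 if $x_{j,Q}<1$ and by boundedness otherwise. So (13) has no exceptions. □

For an integer cutoff $s$, balance the two parts of the penalty by defining

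$$T_\nu(b)=\min_{0\le s\le p_\nu}\Big\{\sum_{k\le s}\lambda_{\nu,k}^2+\sum_{k>s}\lambda_{\nu,k}\theta^*_{\nu,k}(b)\Big\}.$$

**Lemma 4.** *Suppose (C1)–(C3) hold and $\sup_u\|\beta(u)\|\le B$. If $\lambda\ge\lambda_0(K,B,d,m)$, then for every $0\le J'\le J$,*

$$E\|\hat\beta-\beta\|_2^2\le C\Big\{\|\beta-\Pi_{J'}\beta\|_2^2+\sum_{\nu\le J'}T_\nu(\beta)+\frac{J+1}n\Big\}.$$

**Proof.** Step 2 adapts an inequality from [2]. Step 3 uses symmetrization and contraction [12] with a negative offset, in the spirit of [14].

Every vector $h$ of polynomials of degree at most $m$ on a cube $Q$ satisfies

$$\sup_Q\|h\|^2\le\omega^2|Q|^{-1}\int_Q\|h\|^2. \tag{15}$$

It follows that $b^\circ=\Pi_{J'}\beta$ belongs to $\mathcal S$, and that $\sup_u\|b(u)-\beta(u)\|\le2\omega^2B$ for all $b\in\mathcal S$.

*Step 1: truncation.* Write $\mathbb P_n$ and $\mathbb P$ for sample and population averages. Put

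$$t_b=X^\top\{b(U)-\beta(U)\},\qquad\Phi(t)=\varepsilon^2-(\varepsilon-t)^2,\qquad S=|\varepsilon|+S_0,$$

where $S_0$ is a constant. Let $\bar\Phi(t)$ be the value of $\Phi$ at the point of $[-S,S]$ nearest to $t$. Then $\bar\Phi$ is $4S$-Lipschitz, $|\bar\Phi|\le4S^2$, and

$$\Phi(t)\le\bar\Phi(t)\le\Phi(t)+4t^4/S_0^2.$$

By (C1)–(C3), for $b\in\mathcal S$,

$$\mathbb P\Phi(t_b)=-\mathbb Pt_b^2\le-K^{-2}\|b-\beta\|_2^2,\qquad\mathbb Pt_b^4\le8K^5\omega^4B^2\|b-\beta\|_2^2.$$

Put $\kappa=1/(16K^2)$. Fix $S_0$ so large that $\mathbb P\bar\Phi(t_b)\le-8\kappa\|b-\beta\|_2^2$ on $\mathcal S$. Define

$$\Omega(h)=\operatorname{pen}(h)+\kappa\|h\|_2^2,\qquad W=\sup_{b\in\mathcal S}\{(\mathbb P_n-\mathbb P)\bar\Phi(t_b)-\Omega(b-b^\circ)\}.$$

With $\Delta=\hat\beta-b^\circ$, the definition of $\hat\beta$ and the inequality $\Phi\le\bar\Phi$ give

$$8\kappa\|\hat\beta-\beta\|_2^2\le W-\mathbb P_n\Phi(t_{b^\circ})+\kappa\|\Delta\|_2^2+\{\operatorname{pen}(\Delta)+\operatorname{pen}(b^\circ)-\operatorname{pen}(\hat\beta)\}. \tag{16}$$

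*Step 2: the penalty.* Fix a level, suppress $\nu$, and fix an integer $s$. List first the positions of the $s$ largest absolute coefficients of $b^\circ$, in decreasing order. List the remaining positions in decreasing order of the absolute coefficients of $\Delta$. Write $\theta_k(\cdot)$ for the coefficient in the $k$th listed position. By rearrangement,

$$\sum_k\lambda_k\theta_k^*(\hat\beta)\ge\sum_{k\le s}\lambda_k\{|\theta_k(b^\circ)|-|\theta_k(\Delta)|\}+\sum_{k>s}\lambda_k\{|\theta_k(\Delta)|-|\theta_k(b^\circ)|\}.$$

For $k>s$ we have $|\theta_k(\Delta)|\ge\theta_k^*(\Delta)$. Applying rearrangement to the two subtracted sums, we see that this level contributes at most

$$2\sum_{k\le s}\lambda_k\theta_k^*(\Delta)+2\sum_{k>s}\lambda_k\theta^*_k(b^\circ)$$

to the braces in (16). Since $2\lambda_k\theta\le\kappa\theta^2+\lambda_k^2/\kappa$, those braces are at most $\kappa\|\Delta\|_2^2+C\sum_{\nu\le J'}T_\nu(\beta)$. Here we take $s=0$ at levels above $J'$.

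Also $\|\Delta\|_2^2\le2\|\hat\beta-\beta\|_2^2+2\|b^\circ-\beta\|_2^2$, and $-E\,\mathbb P_n\Phi(t_{b^\circ})\le K^3\|b^\circ-\beta\|_2^2$. The lemma will therefore follow from $EW\le C(J+1)/n$.

*Step 3: the empirical process.* Let $\eta_i$ be independent random signs. Symmetrization with an independent copy of the sample gives

$$EW\le E\sup_{b\in\mathcal S}\Big\{\frac2n\sum_i\eta_i\bar\Phi_i(t_{b,i})-\Omega(b-b^\circ)\Big\}. \tag{17}$$

Let $\mathcal E$ be the event that $\sum_iS_i^21\{U_i\in Q\}\le C_1n|Q|$ for every dyadic cube $Q$ of side $2^{-J}$. By (C1) and (C3),

$$E\exp\big[S^21\{U\in Q\}/(2K^2)\big]\le1+2Ke^{S_0^2/K^2}|Q|.$$

For large $C_1$, Markov's inequality and a union bound give $P(\mathcal E^c)\le n\exp(-n^{2/(d+2)})\le Cn^{-2}$. The supremum in (17) is at most $8\mathbb P_nS^2$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C/n$.

On $\mathcal E$, condition on the data. Replacing $\bar\Phi_i(t)$ by $4S_it$ cannot decrease the expectation over the signs. To see this, average over one sign $\eta_i$, and write $F_b$ for all the other terms. The result is

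$$\tfrac12\sup_{b,b'}\big[\tfrac2n\{\bar\Phi_i(t_{b,i})-\bar\Phi_i(t_{b',i})\}+F_b+F_{b'}\big].$$

Bound the difference by $4S_i|t_{b,i}-t_{b',i}|$, and remove the absolute value by symmetry in $b$ and $b'$. Repeat this for each $i$.

Next subtract $8n^{-1}\sum_i\eta_iS_it_{b^\circ,i}$, which has mean zero, and let $h=b-b^\circ$ range over all of $V_J^p$. Let $\xi_\nu$ be the vector with entries $8n^{-1}\sum_i\eta_iS_i\psi(U_i)X_{ij}$, where $j\le p$ and $\psi\in\Psi_\nu$. Write $\xi^*_{\nu,k}$ for its ordered absolute values. By rearrangement, the supremum over $h$ is at most

$$\frac1{4\kappa}\sum_{\nu\le J}\sum_k(\xi^*_{\nu,k}-\lambda_{\nu,k})_+^2. \tag{18}$$

Now condition only on $(U_i,\varepsilon_i)_{i\le n}$, which determine $\mathcal E$. Let $h$ have coefficient vector $\theta$ at level $\nu$ and zero coefficients at the other levels. The variables $\eta_iX_i^\top h(U_i)$ are conditionally independent, symmetric and sub-Gaussian. By (C3) and (15), on $\mathcal E$ the conditional expectation satisfies

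$$E\exp(\theta^\top\xi_\nu)\le\exp\Big\{\frac{32K^2}{n^2}\sum_iS_i^2\|h(U_i)\|^2\Big\}\le\exp(v\|\theta\|^2/2),\qquad v=\frac{64K^2\omega^2C_1}n.$$

The value $\xi^*_{\nu,k}$ is at most the largest signed average of $k$ entries of $\xi_\nu$. There are at most $(2ep_\nu/k)^k$ such averages, and each exceeds $z>0$ with probability at most $e^{-kz^2/(2v)}$. If $\lambda^2\ge\lambda_0^2:=6nv$, it follows that

$$P(\xi^*_{\nu,k}>\lambda_{\nu,k}+z)\le e^{-k}e^{-z^2/(2v)}.$$

So the $k$th term of the inner sum in (18) has expectation at most $2ve^{-k}$. This proves $EW\le C(J+1)/n$. □

**Proof of Theorem 2.** The loss of $\hat\beta$ is bounded by a constant, so we may assume that the rate in question is at most one. The term $(J+1)/n$ is at most $Cn^{-2\alpha/(2\alpha+d)}$ and is absorbed by each rate.

Put $F_\nu(s)=s\{1+\log_+(p_\nu/s)\}$, with $F_\nu(0)=0$. Suppose that, for some $\mu>1$, $s,t>0$ and $s'\ge0$,

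$$\theta^*_{\nu,k}(\beta)\le Ct(s/k)^\mu\quad\text{for all }k>\max(s,s').$$

Then

$$T_\nu(\beta)\le C\big[\{F_\nu(s)+F_\nu(s')\}/n+st^2\big]. \tag{19}$$

To see this, cut the sum defining $T_\nu$ at $\max(s,s')$. Comparison with an integral bounds its first part by $CF_\nu(\max(s,s'))/n$. In the second part, $\lambda_{\nu,k}^2\le CF_\nu(s)/(sn)$ and $\sum_{k>s}(s/k)^\mu\le Cs$. That part is therefore at most $Ct\{sF_\nu(s)/n\}^{1/2}$, which proves (19).

For part (a), we use $s'=4qM_0$ at level zero and $s'=0$ at the other levels. These choices contribute $Cq\ell(q)/n$ in total.

*Part (a), $d\ge2$.* Put $t^2=\ell(r)/n$ and $H=\{n/\ell(r)\}^{1/(2\alpha+d)}\ge1$. Take $J'=\lfloor\log_2H\rfloor$, which is at most $J$ because $\alpha>1$. By (13), we may apply (19) with $\mu=\gamma$ and

$$s_\nu=rH^d(2^\nu/H)^{d-(\alpha+d/2)/\gamma}.$$

For $\nu\le J'$ we have $s_\nu\ge r2^{\nu d}$, so $F_\nu(s_\nu)\le Cs_\nu\ell(r)$. The exponent in $s_\nu$ is positive by (9), so $\sum_{\nu\le J'}s_\nu\le CrH^d$. Hence

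$$\sum_{\nu\le J'}T_\nu(\beta)\le C\{q\ell(q)/n+rH^{-2\alpha}\}=C\rho_d.$$

The squared bias is at most $CrH^{-2\alpha}$ by Lemma 3, and Lemma 4 completes this case.

*Part (a), $d=1$.* Take $J'=\lfloor(\log_2n)/(2\alpha+1)\rfloor$. The squared bias is at most $Crn^{-2\alpha/(2\alpha+1)}\le C\rho_1$.

Put $t^2=\ell(q)/n$, and define $N_*$ by (8) with $\ell=\ell(q)$. Then $t=(r/q)^\alpha N_*^{-\alpha-1/2}$. At coarse levels we use (14) with $\mu=\alpha+1$, and at fine levels we use (13) with $\mu=\alpha$. This allows us to apply (19) with

$$s_\nu=qN_*\times\begin{cases}(2^\nu/N_*)^{1/(2\alpha+2)},&2^\nu<N_*,\\ (N_*/2^\nu)^{1/(2\alpha)},&2^\nu\ge N_*.\end{cases}$$

In both ranges, $F_\nu(s_\nu)\le Cs_\nu\{\ell(q)+\log_+(2^\nu/N_*)\}$. The numbers $s_\nu$ decrease geometrically on both sides of $2^\nu=N_*$. Therefore

$$\sum_{\nu\le J'}T_\nu(\beta)\le Cq\ell(q)(1+N_*)/n=C\rho_1,$$

and Lemma 4 applies.

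*Part (b).* For any $d\ge1$, take $H$ and $J'$ as in the first case. There are at most $qM_0$ nonzero coefficients at level zero and at most $rM_\nu$ at level $\nu\ge1$. Thus $\sum_{\nu\le J'}T_\nu(\beta)\le C\{q\ell(q)+rH^d\ell(r)\}/n$. Lemmas 3 and 4 give the result. □

**Proof of Theorem 3.** First let $p\le rn^{1/(2\alpha)}$ and take $q=p$. Then $N_*\ge1$ in (8), so the second term of $\rho_1$ dominates. The upper bound is Theorem 2(a). The lower bound in Theorem 1 then comes from relays, which vanish at zero.

Now let $p\ge rn^{1/(2\alpha)}$. For the lower bound, use (7) with $N=1$ and $w=\max\{1,\lfloor(n/\ell_*)^{1/(2\alpha)}\rfloor\}$. Then $k=rw\le rn^{1/(2\alpha)}\le p$, so $\log(2G)\ge\ell_*/3$ for $G=\lfloor p/k\rfloor$. If $\ell_*\le n$, the bound is at least $c\min(1,rw\ell_*/n)$, as required. If $\ell_*>n$, it is at least $c$.

For the upper bound, take $J'=\lfloor(\log_2n)/(2\alpha+1)\rfloor$. By Lemma 3, (13) now holds for all $\nu$ and $k$. Apply (19) with

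$$t^2=\ell_*/n,\qquad\mu=\alpha,\qquad s'=0,\qquad s_\nu=r(n/\ell_*)^{1/(2\alpha)}2^{-\nu/(2\alpha)}.$$

Since $F_\nu(s_\nu)\le Cs_\nu(\ell_*+\nu)$, we obtain $\sum_\nu T_\nu(\beta)\le Cr(\ell_*/n)^{1-1/(2\alpha)}$. The other two terms in Lemma 4 are at most $Crn^{-2\alpha/(2\alpha+1)}$, which is absorbed by this bound. □

**Proof of Theorem 4.** The calculations for Theorem 2(a) used only (12). With $p=q=1$ and $r=a$, they bound the risk on $\mathcal G(a)$ by $C\{\rho_d+(J+1)/n\}$ once $n\ge\log(e/a)$. For large $n$, the terms $1/n$ and $(J+1)/n$ are smaller than the asserted rate.

For the lower bound with $d=1$, take $w=\lceil1/a\rceil$ and $G=1$, and use only the functions $\varphi_{0,t}$ from (6). Their derivatives vanish outside a set of measure $1/w\le a$. Lemma 1 gives the bound $c\min\{(Nw)^{-2\alpha},N/n\}$. Choose $N=\lfloor(a^{2\alpha}n)^{1/(2\alpha+1)}\rfloor$, which is positive for large $n$.

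For $d\ge2$, take $G=\lceil1/a\rceil$ and $N=\lceil\{n/\log(2G)\}^{1/(2\alpha+d)}\rceil$. Place a smooth bump of height $cN^{-\alpha}$ in each of $N^d$ equal cubes. From these bumps form $\lfloor N^d/G\rfloor$ disjoint blocks of size $G$. Each member of the resulting family varies on a set of measure at most $1/G\le a$. For large $n$, Lemma 1 gives the bound

$$cN^{-2\alpha}/G\asymp a\{\log(e/a)/n\}^{2\alpha/(2\alpha+d)}.\qquad\square$$
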